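# Block Energies of a ϕ-Mixing Sample: Limit Law and Critical Block Size without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the squared error of a block of $D$ empirical wavelet or Fourier coefficients of a density. The observations are stationary and ϕ-mixing, with a bounded marginal density and square integrable pair densities. No mixing rate is assumed. Let $N$ be the sample size times the measure of the support of the block. For nondegenerate blocks with $\exp(c\sqrt{\log N})\le D\le N^{1-c}$, the squared error, centred at its mean, is asymptotically normal with the variance of the independent case. The lower bound on $D$ is optimal: if $\log D=o(\sqrt{\log N})$, some ϕ-mixing process produces a $\chi^2_1$ limit along a subsequence. We deduce goodness-of-fit tests and a block shrinkage rule that use no information on the dependence. In the trigonometric basis, this rule attains Pinsker's constant on Sobolev balls of regularity $s>1/2$.

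## 1 Introduction

Block thresholding decides whether to keep a group of empirical coefficients by looking at their sum of squares. It originates with Efroimovich [7] for Fourier series, and was developed for wavelets by Hall et al. [11] and Cai [5]. Its behaviour is governed by the noise energy of a block $\mathcal B$,
$$Q_n=n\sum_{k\in\mathcal B}(\hat\beta_k-\beta_k)^2 .$$
The same quantity is the stochastic part of an integrated squared error, and it underlies $L_2$ tests of fit. For independent data, the asymptotic normality of such statistics goes back to Bickel and Rosenblatt [3] and Hall [10].

Badaoui and Rhomari [2] bounded the tail of $Q_n$ for ϕ-mixing data and deduced that BlockShrink is rate adaptive on Sobolev balls. They require the mixing coefficients to decrease roughly like $l^{-7}$, and their threshold contains the unknown sum $\sum_l\phi(l)$. They also stress the importance of the block length. This raises two questions. How much of the dependence does $Q_n$ really feel? How long must a block be before the dependence disappears?

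The related results we know of prescribe a mixing rate. Adaptive estimation is treated in [1, 17, 21] under rates that are at least summable. The limit theorem for the integrated squared error was extended to absolutely regular processes in [9, 18, 20], typically under geometric decay. For estimation at a point, Bradley [4] needs only a logarithmic rate of ρ-mixing.

Our aim is to answer both questions with no rate at all. Suppose that the marginal density is bounded and that each pair $(X_0,X_t)$ has a square integrable density. Let $D$ be the block length, and let $N$ be $n$ times the measure of the support of the block. Let $\Sigma$ be the covariance matrix of the basis functions at one observation, which depends only on the marginal law. For nondegenerate blocks we prove
$$\frac{Q_n-\mathbb EQ_n}{\sqrt{2\operatorname{tr}\Sigma^2}}\Longrightarrow\mathcal N(0,1)\qquad\text{when}\qquad e^{c\sqrt{\log N}}\le D\le N^{1-c}.$$
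We also prove that the lower bound cannot be improved. In particular, blocks of length $(\log N)^a$ are too short. Two applications follow: tests with the correct asymptotic level, and an estimator with the exact minimax constant of independent data.

The main mechanism is that conditioning on the past shifts a future sum by an amount governed by its variance in one direction. In a long block this is small compared with the total noise. The proofs use the stopping argument for ϕ-mixing sums of Peligrad [19], the variance estimates of Ibragimov [14], and Hall's martingale method [10]. The scale $\sqrt{\log N}$ is suggested by the theory of information regularity of Gaussian sequences [15].

Section 2 describes the blocks and the processes. Section 3 states the results, and Sect. 4 proves them.

## 2 Blocks and Mixing Classes

Let $\lambda$ be a probability measure on a Polish space $E$, for instance Lebesgue measure on $[0,1]$. Let $H$ be a separable real Hilbert space with norm $|\cdot|$. The operator, trace and Hilbert–Schmidt norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

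Fix $A\ge1$. A *block* of size $D\ge1$ is a measurable map $e:E\to H$, together with a set $U$ of measure $\lambda(U)=p>0$, such that
$$|e(x)|^2\le \frac{AD}{p}\,\mathbf 1_U(x),\qquad \int\langle u,e\rangle^2\,d\lambda\le A|u|^2\quad(u\in H).\tag{1}$$
The block is *orthonormal* if $H=\mathbb R^D$ and the coordinates of $e$ are orthonormal in $L_2(\lambda)$. There are three main examples on $[0,1]$.

- Take $D$ consecutive bounded, compactly supported wavelets $\psi_{jk}$ at level $j$, as in [2]. Then $p\asymp D2^{-j}$.
- Take $D/2$ pairs $\sqrt2\cos2\pi kx$, $\sqrt2\sin2\pi kx$. Then $p=1$.
- Take $e(x)=h^{-1}K((\cdot-x)/h)\in L_2(\mathbb R)$, for a bounded, compactly supported kernel $K$. Then $p=1$ and $D=1/h$.

For a strictly stationary process $(X_t)_{t\in\mathbb Z}$, put $\mathcal F_s=\sigma(X_t,\,t\le s)$ and
$$\phi_X(l)=\sup\{|\mathbb P(B\mid B')-\mathbb P(B)|:\ B\in\sigma(X_t,\,t\ge l),\ B'\in\mathcal F_0,\ \mathbb P(B')>0\}.$$
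Fix any nonincreasing sequence $\phi(l)\to0$ and any finite numbers $M_0,M_1,\dots$. The class $\mathcal P$ consists of the strictly stationary processes such that:

- $\phi_X(l)\le\phi(l)$ for every $l\ge1$;
- $X_0$ has a density $f\le M_0$ with respect to $\lambda$;
- for $t\ge1$, the pair $(X_0,X_t)$ has a density $f_t$ with $\|f_t\|_{L_2(\lambda\otimes\lambda)}\le M_t$.

The sequence $\phi$ may decrease arbitrarily slowly, and $M_t$ may grow arbitrarily fast. Some condition on pairs is needed. A process that repeats its last value with probability $1/2$, and otherwise draws a fresh one, is ϕ-mixing and triples the asymptotic covariance.

Put $\beta=\mathbb Ee(X_0)$, $Y_t=e(X_t)-\beta$ and $\hat\beta=n^{-1}\sum_{t=1}^ne(X_t)$. Define
$$S_L=\sum_{t=1}^LY_t,\quad \Sigma_L=\frac{\mathbb E\,S_L\otimes S_L}{L},\quad \Sigma=\Sigma_1,\quad Q_n=n|\hat\beta-\beta|^2,\quad N=np.$$
Our condition on the blocks is that, for a fixed $c\in(0,1)$,
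$$N\to\infty,\qquad \exp\big(c\sqrt{\log N}\big)\le D\le N^{1-c},\qquad \|\Sigma\|_2^2\ge cD.\tag{2}$$
Both the block and the process in $\mathcal P$ may change with $n$. The remainders below are therefore uniform over $\mathcal P$ and over all blocks satisfying (1) and (2) with the same constants.

The last inequality in (2) is a nondegeneracy condition. It holds, for some $c$ and large $D$, in each of the following cases.

- The block is orthonormal and $f\ge f_*>0$ on $U$. Then $\Sigma$ has at least $D-1$ eigenvalues not smaller than $f_*$.
- The block is trigonometric. Then $\operatorname{tr}\Sigma\ge D-M_0$.
- The block comes from a nonzero kernel and $f$ is fixed. Then $h\|\Sigma\|_2^2\to\int f^2\int(K*K(-\,\cdot))^2$.

## 3 Block Energy and Block Shrinkage

For a fixed $m\ge1$, cut $\{1,\dots,n\}$ into $m$ consecutive batches whose lengths differ by at most one. Let $T_i$ be the sum of the $Y_t$ over the $i$th batch.

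**Theorem 1** *For processes in $\mathcal P$ and blocks satisfying (2), we have $\mathbb EQ_n=\operatorname{tr}\Sigma+o(D)$ and*
$$\frac{Q_n-\mathbb EQ_n}{\sqrt2\,\|\Sigma\|_2}\Longrightarrow\mathcal N(0,1).\tag{3}$$
*More generally, for every fixed symmetric $m\times m$ matrix $(a_{ij})$,*
$$\frac{\sum_{i,j}a_{ij}\langle T_i,T_j\rangle-\sum_ia_{ii}\mathbb E|T_i|^2}{n\|\Sigma\|_2}\Longrightarrow\mathcal N\Big(0,\ \frac2{m^2}\sum_{i,j}a_{ij}^2\Big).\tag{4}$$

For shorter blocks, a single direction can carry almost all the noise.

**Theorem 2** *Consider any sequence of orthonormal blocks with $D\ge2$, $N\to\infty$ and $\liminf\log D/\sqrt{\log N}=0$. There is a strictly stationary ϕ-mixing process, not depending on $n$, with $f=1$ and $f_t\le4$ for all $t\ge1$, that has the following property. Along a subsequence, for some constants $c_n$ with $c_n/D\to\infty$,*
$$Q_n/c_n\Longrightarrow\chi_1^2 .$$

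By convergence of types, no centring and scaling then gives a nondegenerate normal limit. Also, along this subsequence, a wavelet block of pure noise passes the BlockShrink test $|\hat\beta|^2\ge CD/n$ with probability tending to one, whatever the constant $C$. Together, the two theorems determine the critical size.

**Corollary 1** *Consider orthonormal blocks with $N\to\infty$ and $2\le D\le N^{1-c}$. The following are equivalent:*

*(i) the limit (3) holds for every stationary ϕ-mixing process whose marginal density is bounded above and away from zero, and whose pair densities are square integrable;*

*(ii) $\liminf\log D/\sqrt{\log N}>0$.*

Theorem 1 identifies $\mathbb EQ_n$ only up to $o(D)$, which is not enough to calibrate a test. However, the terms with $i\ne j$ in (4) need no centring. Discarding nearby pairs to remove a bias is also the idea of the trimmed statistics in [22].

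Let $m\ge2$, let $\hat\beta^{(i)}$ be the mean of $e(X_t)$ over batch $i$, and let $\beta^0\in H$ be deterministic. Put
$$\mathcal T_n=\frac1{m(m-1)}\sum_{i\ne j}\langle\hat\beta^{(i)}-\beta^0,\hat\beta^{(j)}-\beta^0\rangle,\quad \sigma_n=\sqrt{\frac{2m}{m-1}}\,\|\Sigma\|_2,\quad \rho_n=\frac{n|\beta-\beta^0|^2}{\sigma_n}.$$

**Corollary 2** *Under the assumptions of Theorem 1, $n\mathcal T_n/\sigma_n=\rho_n+\mathcal Z_n+o_{\mathbb P}(1+\rho_n)$, where $\mathcal Z_n\Rightarrow\mathcal N(0,1)$.*

Under a hypothesis $f=f_0$, both $\beta^0=\int ef_0\,d\lambda$ and $\sigma_n$ are known. Comparing $n\mathcal T_n/\sigma_n$ with a normal quantile thus gives the prescribed asymptotic level throughout $\mathcal P$, subject to (2). For example, take the first $D\asymp n^{2/(4s+1)}$ trigonometric functions, with $s>1/4$. Within a Sobolev ball of regularity $s$, the test is consistent at $L_2$ distances much larger than $n^{-2s/(4s+1)}$. This is the optimal rate for independent data [16].

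Cross products also remove the unknown constant from block shrinkage. Suppose that $n$ is even, discarding one observation otherwise. With $m=2$, define
$$\tilde\beta=\Big(1-\frac{|\hat\beta^{(1)}-\hat\beta^{(2)}|^2}{4|\hat\beta|^2}\Big)_+\hat\beta,\tag{5}$$
and $\tilde\beta=0$ if $\hat\beta=0$. This is a blockwise Stein rule (cf. [6, 7]) in which the noise level is read from the two half samples.

**Theorem 3** *Under the assumptions of Theorem 1, with $\tau_0=\operatorname{tr}\Sigma/n$,*
$$\mathbb E|\tilde\beta-\beta|^2\le(1+o(1))\,\frac{|\beta|^2\tau_0}{|\beta|^2+\tau_0}+\frac{D^{o(1)}}n .$$

The main term is the risk of the best deterministic multiple of $\hat\beta$ for independent observations.

Now let $E=[0,1]$. Put $k_0=0$, $k_1=\lceil e^{\sqrt{\log n}}\rceil$ and $k_{i+1}=k_i+\max(k_1,\lfloor k_i/\log n\rfloor)$, stopping at the first $k_i\ge\sqrt n$. Apply (5) to each trigonometric block of frequencies $k_i<k\le k_{i+1}$. Let $\tilde f_n$ be the resulting series, with constant term one. Let $\mathbf H^s(R)$ be the set of densities whose cosine and sine coefficients satisfy $\sum_{k\ge1}(2\pi k)^{2s}(\beta_{k,\cos}^2+\beta_{k,\sin}^2)\le R$.

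**Corollary 3** *For every $s>1/2$ and $R>0$,*
$$\limsup_{n\to\infty}\ \sup_{X\in\mathcal P,\ f\in\mathbf H^s(R)}n^{\frac{2s}{2s+1}}\,\mathbb E\|\tilde f_n-f\|_{L_2}^2\le\big(R(2s+1)\big)^{\frac1{2s+1}}\Big(\frac s{\pi(s+1)}\Big)^{\frac{2s}{2s+1}}.$$

The right side is Pinsker's constant, the exact minimax constant for independent observations [8]. The estimator uses none of $s$, $R$, $\phi$ and $M_t$. By reversing time, all these upper bounds and normal limits also hold for $\phi_{\rm rev}$-mixing processes.

The proofs rest on three propositions. Put $\Lambda_L=\max(1,\max_{l\le L}\|\Sigma_l\|)$ and $\Lambda=\Lambda_n$.

**Proposition 1** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every process in $\mathcal P$, every block and every $L\ge1$,*
$$\Lambda_L\le C_\varepsilon\min\Big\{(1+Lp)^\varepsilon,\ D^\varepsilon\exp\big(\varepsilon\sqrt{\log(1+Lp)}\big)\Big\}.$$
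*In particular, $\Lambda=D^{o(1)}$ under (2).*

**Proposition 2** *Under the assumptions of Theorem 1,*
$$\max_{L\le n}\|\Sigma_L-\Sigma\|_1=o(D),\qquad\max_{L\le n}\|\Sigma_L-\Sigma\|_2=o(\sqrt D).$$

**Proposition 3** *Under the assumptions of Theorem 1, uniformly in $L\le n$,*
$$\big(\operatorname{Var}|S_L|^2\big)^{1/2}\le CL\sqrt D+o(n\sqrt D).$$
*If $S$ and $S'$ are the sums of the $Y_t$ over two disjoint intervals of length at most $n$, then $\mathbb E\langle S,S'\rangle^2\le Cn^2D$.*

## 4 Derivations

The letter $C$ denotes constants that do not depend on $n$, on the block, or on the process in $\mathcal P$. We write $\operatorname{sd}$ for standard deviation. Put $b=\sqrt{D/p}$, and let $L_0$ be the power of two in $[1/p,2/p)$. By (1),
$$|Y_t|\le Cb,\qquad \mathbb E|Y_t|\le Cpb,\qquad \operatorname{tr}\Sigma\le CD,\qquad\|\Sigma\|\le C.\tag{6}$$

We begin with two estimates of classical type [14, 19]. We include their proofs because we need uniform constants.

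**Lemma 1** *Let $g_1,\dots,g_L$ be measurable maps into a separable Hilbert space, with $|g_t|\le b_0$. Put $W_l=\sum_{t=1}^lg_t(X_t)$ and $w=b_0+\max_{l\le L}\mathbb E|W_l|$. Then, almost surely:*

*(a) $\mathbb E(\max_{l\le L}|W_l|^4\mid\mathcal F_0)\le Cw^4$;*

*(b) if the summands are centred, $|\mathbb E(W_L-W_r\mid\mathcal F_0)|\le C\phi(r)^{1/2}w$ for $1\le r\le L$.*

*Proof* Choose $q$ with $\phi(q)\le1/8$, and put $a=(q+16)w$. Remove the first $q$ terms of $W_L-W_l$. The norm of the rest has mean at most $2w$. Markov's inequality and mixing give
$$\mathbb P(|W_L-W_l|>a\mid\mathcal F_l)\le1/4.$$
Fix $s$, and let $\tau$ be the first $l>s$ with $|W_l-W_s|>2a$. Conditioning at $\tau$ gives
$$\tfrac34\,\mathbb P(\tau\le L\mid\mathcal F_s)\le\mathbb P(|W_L-W_s|>a\mid\mathcal F_s)\le\tfrac14 .$$
Repeat this at the successive exit times. Each overshoot is at most $b_0$, so
$$\mathbb P\big(\max_l|W_l|>k(2a+b_0)\mid\mathcal F_0\big)\le3^{-k}.$$
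This proves (a).

For (b), let $\mu'$ and $\mu$ be the conditional and unconditional laws of $W_L-W_r$. Their total variation distance is at most $\phi(r)$, and $\mu$ is centred. Hence
$$\Big|\int x\,d\mu'\Big|\le(2\phi(r))^{1/2}\Big(\int|x|^2\,d(\mu+\mu')\Big)^{1/2},$$
and (a) applies. ∎

When the $g_t$ depend linearly and continuously on a parameter in a separable space, these bounds hold simultaneously for all its values. The parameter may therefore be chosen $\mathcal F_0$-measurable.

**Lemma 2** *Let $Z_1,Z_2,\dots$ be obtained by applying one real, square integrable function to consecutive disjoint segments of $(X_t)$ of equal length. For every $\varepsilon>0$,*
$$\operatorname{Var}(Z_1+\dots+Z_k)\le C_\varepsilon k^{1+\varepsilon}\operatorname{Var}Z_1.$$

*Proof* Put $s(k)=\operatorname{sd}(Z_1+\dots+Z_k)$. Correlations across a gap of length $r$ are at most $2\phi(r)^{1/2}$ [14]. Shifting the second half of a sum by $r$ places gives
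$$s(2k)\le\big(2+4\phi(r)^{1/2}\big)^{1/2}s(k)+2r\,s(1).$$
Choose $r$ so that the first factor is at most $2^{(1+\varepsilon)/2}$. Iteration proves the claim for powers of two. The binary expansion of $k$ gives the general case. ∎

### Proof of Proposition 1

Fix a unit vector $u$ and put $g=\langle u,e\rangle$.

**1. First bound.** Let $L\le L_0$, and let $R_t$ be the number of $l\in(t,L]$ with $X_l\in U$. Lemma 1(a) gives $\mathbb E((1+R_t)^2\mid\mathcal F_t)\le C$. The $R_t$ take distinct values at the times when $X_t\in U$, and $g$ vanishes outside $U$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_{t=1}^L|g(X_t)|\Big)^2\le\frac{\pi^2}6\sum_{t=1}^L\mathbb E\big[g(X_t)^2(1+R_t)^2\big]\le CL .$$
Thus $\Lambda_{L_0}\le C$. Lemma 2, applied to segments of length $L_0$, now gives $\Lambda_L\le C_\varepsilon(1+Lp)^\varepsilon$.

**2. Different scales are almost orthogonal.** Put
$$y_t=\langle u,Y_t\rangle,\qquad v_j=\langle u,\Sigma_{2^j}u\rangle,\qquad V_j=\max(1,v_0,\dots,v_j).$$
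By Lemma 2, $V_j\le V_i\le C2^{(i-j)/2}V_j$ for $i\ge j$.

Let $F$ be the spectral measure of $(y_t)$ on $(-\pi,\pi]$. The transfer function of a sum of $l$ consecutive terms has modulus $|\sin(l\omega/2)/\sin(\omega/2)|$. This is at most $\min(l,\pi/|\omega|)$, and at least $2l/\pi$ when $|\omega|\le\pi/l$. Hence
$$F(|\omega|\le\pi2^{-i})\le C2^{-i}V_i,$$
and $F$ has no atom at zero.

For a real vector $a=(a_j)_{j_0\le j<J}$, define
$$W_l^a=\sum_{j}\frac{a_j}{(2^jV_j)^{1/2}}\sum_{t=1}^{\min(l,2^j)}y_t,\qquad l\le2^J .$$
Split the spectral integral into the sets $\pi2^{-i-1}<|\omega|\le\pi2^{-i}$. This gives
$$\mathbb E(W_l^a)^2\le C\sum_{i\ge0}\Big(\sum_j|a_j|\,2^{-|i-j|/2}\sqrt{V_i/V_j}\Big)^2\le C\sum_{i\ge0}\Big(\sum_j|a_j|\,2^{-|i-j|/4}\Big)^2\le C|a|^2 .$$

**3. Second bound.** The increments of $W^a$ are bounded by $Cb2^{-j_0/2}|a|$. Lemma 1(b) therefore yields, for every $r\ge1$,
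$$|\mathbb E(W^a_{2^J}\mid\mathcal F_0)|\le C\big(rb2^{-j_0/2}+\phi(r)^{1/2}\big)|a| .$$
Choose $r$ large. Then let $j_0$ be the least integer with $2^{j_0}\ge C'_\varepsilon b^2$, where $C'_\varepsilon\ge1$ is large enough to make the right side at most $\varepsilon|a|/2$.

Now take the $\mathcal F_0$-measurable vector
$$a_j=\frac{\operatorname{sign}(v_{j+1}-v_j)}{(2^jV_j)^{1/2}}\sum_{-2^j<t\le0}y_t,$$
which satisfies $\mathbb Ea_j^2\le1$. Two adjacent sums of length $2^j$ have covariance $2^j(v_{j+1}-v_j)$. Consequently,
$$\log\frac{V_J}{V_{j_0}}\le\sum_{j_0\le j<J}\frac{|v_{j+1}-v_j|}{V_j}=\mathbb EW^a_{2^J}\le\frac\varepsilon2\sqrt{J-j_0}.$$
Step 1 gives $V_{j_0}\le C_\varepsilon D^\varepsilon$, and $J-j_0\le\log_2(2^Jp)$. This proves the second bound for powers of two. For general $L$, the binary expansion gives $\langle u,\Sigma_Lu\rangle\le CV_{\lfloor\log_2L\rfloor}$. ∎

### Proof of Proposition 2

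**1. Fixed lags.** Put $\Gamma_t=\mathbb E\,Y_0\otimes Y_t$, and define $\mathsf K:H\to L_2(\lambda)$ by $\mathsf Ku=\langle u,e\rangle$. By (1), $\|\mathsf K\|^2\le A$ and $\|\mathsf K\|_2^2\le AD$. For $t\ge1$ we have $\Gamma_t=\mathsf K^*\mathsf T_t\mathsf K$, where $\mathsf T_t$ has kernel $f_t-f\otimes f$. Hence
$$\|\Gamma_t\|_1\le\|\mathsf K\|_2\,\|\mathsf T_t\|_2\,\|\mathsf K\|\le A(M_t+M_0)\sqrt D .$$

**2. Short sums.** Fix $B\ge1$ and let $L\le2B/p$. We have
$$\Sigma_L-\Sigma=\sum_{1\le t<L}(1-t/L)(\Gamma_t+\Gamma_t^*).$$
For fixed $r$, the lags $t\le r$ contribute $O(\sqrt D)$ in trace norm. By (6) and Lemma 1(b), the other lags contribute at most
$$2\,\mathbb E\Big[|Y_0|\,\Big|\mathbb E\Big(\sum_{r<t<L}(1-t/L)Y_t\,\Big|\,\mathcal F_0\Big)\Big|\Big]\le Cpb\cdot\phi(r)^{1/2}Bb=CB\phi(r)^{1/2}D .$$
Let $n\to\infty$ and then $r\to\infty$. This proves the trace norm claim for $L\le2B/p$. In this range the operator norms are bounded, by Proposition 1. The second claim follows from $\|\cdot\|_2^2\le\|\cdot\|\,\|\cdot\|_1$.

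**3. Long sums.** Let $2^j\ge B/p$ and $2^j<L\le\min(2^{j+1},n)$. Write $L=L'+L''$ with $L',L''\le2^j$. Then
$$L\Sigma_L=L'\Sigma_{L'}+L''\Sigma_{L''}+\mathsf R+\mathsf R^*,\qquad \mathsf R=\mathbb E\Big[\sum_{-L'<t\le0}Y_t\otimes\mathbb E(S_{L''}\mid\mathcal F_0)\Big].\tag{7}$$
Apply Lemma 1(a) to $\langle u,Y_t\rangle$ and take the supremum over unit vectors $u$. We obtain
$$|\mathbb E(S_{L''}\mid\mathcal F_0)|\le C\big(b+\sqrt{L\Lambda}\big).$$
Put $x_j=D^{-1}\max_{l\le\min(2^j,n)}\|\Sigma_l-\Sigma\|_1$. Since $\mathbb E|S_{L'}|^2\le CLD(1+x_j)$,
$$\frac{\|\mathsf R\|_1}{LD}\le C(1+x_j)^{1/2}\eta_j,\qquad\eta_j=(2^jp)^{-1/2}+(\Lambda/D)^{1/2}.$$
By (7), $1+x_{j+1}\le(1+x_j)(1+C\eta_j)$. There are $O(\log N)=D^{o(1)}$ values of $j$, so $\sum_j\eta_j\le CB^{-1/2}+o(1)$. Start from Step 2, and let $n\to\infty$ and then $B\to\infty$. This proves the first claim.

For the second claim, use $\|\mathsf R\|\le L\Lambda_L$ and $\Lambda_L\le\min(C(Lp)^{1/4},\Lambda)$. These give
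$$\frac{\|\mathsf R\|_2}{L\sqrt D}\le C(\Lambda_L\eta_j)^{1/2}\le C(2^jp)^{-1/8}+C\Lambda^{3/4}D^{-1/4}.$$
The sum over $j$ is at most $CB^{-1/8}+o(1)$, and we conclude from (7) in the same way. ∎

In particular, by (6),
$$\operatorname{tr}\Sigma_L\le CD,\qquad\|\Sigma_L\|_2^2\le CD\qquad(L\le n).\tag{8}$$

### Proof of Proposition 3

For $v\in H$ and $L\le n$, put
$$\mathfrak n_L(v)=b|v|+\sum_{1\le 2^j\le L}2^{j/2}\big|\Sigma_{2^j}^{1/2}v\big| .$$
Binary expansion and Lemma 1(a) give
$$\mathbb E\big(\langle v,S_l\rangle^4\mid\mathcal F_0\big)\le C\,\mathfrak n_L(v)^4\qquad(l\le L).\tag{9}$$
Let $S$ and $S'$ be sums over disjoint intervals of length at most $L$, with $S$ the earlier one. By (8), $\mathbb E|S|^2\le CLD$ and $\mathbb E|\Sigma_{2^j}^{1/2}S|^2\le CLD$. Condition just before the second interval, and use (9) with $v=S$. This yields
$$\big(\mathbb E\langle S,S'\rangle^2\big)^{1/2}\le C\big(L\sqrt D+(Lp)^{1/2}b^2\big).\tag{10}$$
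Since $D\le N$, the second assertion follows.

Now let $L\ge L_0$ be a power of two, and put $\varepsilon=c/2$. Halve the interval repeatedly, down to length $L_0$. This writes $|S_L|^2$ as the sum of $L/L_0$ squared norms, plus twice the inner products of all pairs of sibling sums.

Each squared norm has second moment at most $Cb^4$, by (6) and Lemma 1(a). Apply Lemma 2 to these squared norms, and to the inner products at each sibling length $l$. With (10), and with $l$ running over powers of two,
$$\begin{aligned}\operatorname{sd}|S_L|^2&\le C(Lp)^{\frac{1+\varepsilon}2}b^2+C\sum_{L_0\le l<L}(L/l)^{\frac{1+\varepsilon}2}\big(l\sqrt D+(lp)^{1/2}b^2\big)\\&\le C\big(L\sqrt D+(Lp)^{\frac{1+\varepsilon}2}b^2\big).\end{aligned}$$

A general $L\le n$ is a remainder shorter than $L_0$, followed by distinct powers of two, at least $L_0$, in increasing order. The squared norm of the remainder has second moment at most $Cb^4$. Each later piece is longer than all the earlier ones together, so (10) controls its inner product with their sum. Summing geometric series gives
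$$\operatorname{sd}|S_L|^2\le CL\sqrt D+CN^{(1+\varepsilon)/2}b^2.$$
The last term equals $Cn\sqrt D\,(DN^{\varepsilon-1})^{1/2}=o(n\sqrt D)$. ∎

### Proof of Theorem 1

Since $\mathbb EQ_n=\operatorname{tr}\Sigma_n$, the first assertion follows from Proposition 2. The limit (3) is the case $m=1$ of (4). We prove (4) for a nonzero matrix $(a_{ij})$.

**1. Reduction to independent segments.** Fix an integer $k\ge2$. Put
$$\kappa=mk,\qquad r=\lceil\log N\rceil,\qquad L=\lfloor n/\kappa\rfloor-r.$$
In each batch choose $k$ segments of length $L$, each followed by at least $r$ unused indices. Let $Z_1,\dots,Z_\kappa$ be their sums. Let $\tilde a_{ij}$ be the entry of $a$ for the batches containing segments $i$ and $j$. We let $n\to\infty$ first. The constants $C$ do not depend on $k$, once $n$ is large enough.

The unused indices contribute vectors of norm at most $C\kappa rb=o(\sqrt n)$. By (8), deleting them changes each $\langle T_i,T_j\rangle$ by $o(n\sqrt D)$ in $L_1$.

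The law of $(Z_1,\dots,Z_\kappa)$ is within $\kappa\phi(r)\to0$, in total variation, of the product of its marginals. For $i\ne j$, the second moment of $\langle Z_i,Z_j\rangle$ is at most $Cn^2D$ under both laws, by Proposition 3 and (8). Its mean under the product law is zero. Hence $\mathbb E\langle Z_i,Z_j\rangle=o(n\sqrt D)$.

The numerator in (4) is therefore
$$\sum_i\tilde a_{ii}\big(|Z_i|^2-\mathbb E|Z_i|^2\big)+2\sum_{i<j}\tilde a_{ij}\langle Z_i,Z_j\rangle+o_{\mathbb P}(n\sqrt D),\tag{11}$$
and we may take the $Z_i$ independent. By Proposition 3, the first sum then has standard deviation at most $(C\kappa^{-1/2}+o(1))\,n\sqrt D$.

**2. Fourth moments.** The second sum in (11), divided by $n\|\Sigma\|_2$, is a martingale with differences
$$d_j=\frac{2\langle A_j,Z_j\rangle}{n\|\Sigma\|_2},\qquad A_j=\sum_{i<j}\tilde a_{ij}Z_i .$$
For large $n$ we have $b^2\le L$ and $\Lambda b^2\le LD$. Apply Lemma 1(a) to $Y_t$ and to $\Sigma_l^{1/2}Y_t$. With (8), this gives
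$$\mathbb E|Z_i|^4\le C(LD)^2,\qquad\mathbb E|\Sigma_l^{1/2}Z_i|^4\le C(LD)^2\quad(l\le n).\tag{12}$$
Independent centred vectors $\zeta_i$ in a Hilbert space satisfy $\mathbb E|\sum_{i\le\kappa}\zeta_i|^4\le3\kappa^2\max_i\mathbb E|\zeta_i|^4$. Minkowski's inequality then yields $\mathbb E\,\mathfrak n_L(A_j)^4\le C\kappa^2L^4D^2$. By (9) and (2),
$$\sum_j\mathbb Ed_j^4\le C/\kappa .$$

**3. Conditional variance.** The sum of the conditional variances of the $d_j$ is
$$\mathcal V=\frac{4L}{n^2\|\Sigma\|_2^2}\sum_j\langle A_j,\Sigma_LA_j\rangle=\frac{4L}{n^2\|\Sigma\|_2^2}\sum_{i,i'}c_{ii'}\langle Z_i,\Sigma_LZ_{i'}\rangle,$$
where $|c_{ii'}|\le C\kappa$. By (12), the diagonal part has variance at most $C/\kappa$. The terms with $i<i'$ are orthogonal, so the remaining part has variance at most
$$CD^{-2}\operatorname{tr}\Sigma_L^4\le C\Lambda^2/D\to0.$$
By Proposition 2, $\|\Sigma_L\|_2/\|\Sigma\|_2\to1$. Thus
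$$\mathbb E\mathcal V\to\frac2{\kappa^2}\sum_{i\ne j}\tilde a_{ij}^2=\frac2{m^2}\sum_{i,j}a_{ij}^2+O(1/k).$$

**4. Conclusion.** We use the inequality of Heyde and Brown [12]. For a martingale of variance one, it bounds the Kolmogorov distance to $\mathcal N(0,1)$ by
$$C\Big(\sum_j\mathbb Ed_j^4+\operatorname{Var}\mathcal V\Big)^{1/5}.$$
For our standardized martingale, the upper limit of this bound is $O(k^{-1/5})$. Letting $k\to\infty$ in (11) proves (4). ∎

### Proof of Corollary 2

Put $\theta=\beta-\beta^0$ and expand $\mathcal T_n$ in the batch errors $\hat\beta^{(i)}-\beta$. The constant term contributes $\rho_n$. The quadratic term is asymptotically standard normal, by (4) with $a_{ij}=\mathbf 1_{i\ne j}$. The linear term contributes
$$O_{\mathbb P}\big(|\theta|\sqrt{n\Lambda/D}\big)=O_{\mathbb P}\big((\rho_n\Lambda/\sqrt D)^{1/2}\big)=o_{\mathbb P}(1+\rho_n).\qquad∎$$

### Proof of Theorem 3

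Put $\hat s=\langle\hat\beta^{(1)},\hat\beta^{(2)}\rangle$. Then $\tilde\beta=\hat w\hat\beta$, where $\hat w=\hat s_+/|\hat\beta|^2\in[0,1]$. Put also
$$\Delta=\hat s-\langle\hat\beta,\beta\rangle=\langle\beta,\hat\beta-\beta\rangle+\langle\hat\beta^{(1)}-\beta,\hat\beta^{(2)}-\beta\rangle .$$
The loss of a weight $w$ is
$$\ell(w)=|w\hat\beta-\beta|^2=\big(w^2|\hat\beta|^2-2w\hat s\big)+2w\Delta+|\beta|^2,$$
and $\hat w$ minimizes the bracket over $[0,1]$. So for every $w\in[0,1]$,
$$\ell(\hat w)-\ell(w)\le2(\hat w-w)\Delta-(\hat w-w)^2|\hat\beta|^2\le\min\big(2|\Delta|,\ \Delta^2/|\hat\beta|^2\big).\tag{13}$$

Let $\tau=\operatorname{tr}\Sigma_n/n$ and $\mu=\mathbb E|\hat\beta|^2=|\beta|^2+\tau$. We have $\operatorname{tr}\Sigma\ge\|\Sigma\|_2^2/\|\Sigma\|\ge D/C$, so $\tau=(1+o(1))\tau_0\asymp D/n$. By Proposition 3,
$$\mathbb E\Delta^2+\operatorname{Var}|\hat\beta|^2\le C\big(\Lambda|\beta|^2/n+D/n^2\big)\le C\Lambda\mu/n .$$
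Chebyshev's inequality gives $\mathbb P(|\hat\beta|^2<\mu/2)\le C\Lambda/(n\mu)$. Use the first bound of the minimum in (13) on this event, and the second on its complement. For deterministic $w$,
$$\mathbb E\ell(\hat w)-\mathbb E\ell(w)\le\frac{2\,\mathbb E\Delta^2}\mu+2\Big(\mathbb E\Delta^2\,\frac{C\Lambda}{n\mu}\Big)^{1/2}\le\frac{C\Lambda}n .$$
Take $w=|\beta|^2/\mu$, for which $\mathbb E\ell(w)=|\beta|^2\tau/\mu$, and apply Proposition 1. ∎

### Proof of Corollary 3

There are $O(\log^2n)$ blocks. For large $n$ they all satisfy (2) with $c=1/3$, and $\tau_0\le D/n$. The additive remainders in Theorem 3 sum to $n^{-1+o(1)}$, and the omitted frequencies contribute $O(n^{-s})$. Both are $o(n^{-2s/(2s+1)})$.

On each block, the main term is at most $(1-w)^2|\beta|^2+w^2D/n$ for any $w$. Let $W\asymp n^{1/(2s+1)}$, and take $w=(1-(k_i/W)^s)_+$ on $(k_i,k_{i+1}]$.

The squared biases sum to at most $R(2\pi W)^{-2s}$. The blocks meeting $[0,W]$ have length $o(W)$, so the variances sum to
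$$(1+o(1))\frac{2W}n\int_0^1(1-x^s)^2dx=(1+o(1))\frac{4s^2W}{n(s+1)(2s+1)} .$$
Minimizing the total over $W$ gives the stated constant. ∎

### Proof of Theorem 2

We need a sequence whose whole future is nearly independent of its past, but whose sums are very large. The following lemma is proved at the end.

**Lemma 3** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1)$ and every sufficiently large integer $\nu$, there is a stationary sequence $(\xi_i)$ of centred random signs such that:*

*(a) $\phi_\xi(1)\le C\delta$, and $\phi_\xi(l)$ decreases geometrically;*

*(b) for some $\gamma\ge C^{-1}\exp(\delta\sqrt{\log\nu})$, the law of $(\xi_1+\dots+\xi_\nu)/(\gamma\sqrt\nu)$ is within $C\delta$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

**1. Choice of parameters.** We choose $1=n_0<n_1<n_2<\cdots$ by induction. The subscript $k$ refers to the block at sample size $n_k$. Put
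$$\delta_k=2^{-k}/n_{k-1},\qquad q_k=2^{-k-1}p_k,\qquad\nu_k=\lfloor n_kq_k\rfloor.$$
Let $\xi^{(k)}$ and $\gamma_k$ be given by Lemma 3 for $(\delta_k,\nu_k)$. Take these sequences independent, and denote their mixing coefficients by $\phi_k$.

The number $K_k=1+\sum_{i<k}\sum_{l\ge1}\phi_i(l)$ is finite, and it is fixed before $n_k$ is chosen. By the assumption on $D$, we can choose $n_k$ so that Lemma 3 applies and
$$\gamma_k^2\ge k\,2^kK_kD_k^2 .\tag{14}$$

Choose a unit vector $u_k$ orthogonal to $\int e_k\,d\lambda$, and put $h_k=\langle u_k,e_k\rangle(AD_k/p_k)^{-1/2}$. Then $|h_k|\le\mathbf 1_{U_k}$ and $\int h_k\,d\lambda=0$.

**2. The process.** Independently of the signs, draw independent marks $J_t$. Let $J_t=k$ with probability $q_k$ for $k\ge1$, and $J_t=0$ otherwise. Number the times with mark $k$ in increasing order by $i\in\mathbb Z$, with $i=1$ for the first positive one. Given the marks and signs, draw the $X_t$ independently:

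- at the $i$th time with mark $k\ge1$, use the density $(\mathbf 1_{U_k}+\xi_i^{(k)}h_k)/p_k$;
- at a time with mark $0$, use the density proportional to $1-\sum_k2^{-k-1}\mathbf 1_{U_k}$.

This process is stationary and has marginal density $1$. Each conditional density is at most twice its version without the sign, and the marks are independent. Hence $f_t\le4$.

Let $B_k$ be the number of marks $k$ at times $1,\dots,l-1$. Given the marks, the past uses only signs with $i\le0$. The observations from time $l$ on use only signs with $i>B_k$. Conditionally on the past and the marks, the law of these later signs is within $\sum_k\phi_k(1+B_k)$ of the product of their stationary laws. The marks at positive times are independent of the past. Thus
$$\phi_X(l)\le\sum_k\mathbb E\,\phi_k(1+B_k).$$
Each term tends to zero as $l\to\infty$ and is at most $C2^{-k}$. So the process is ϕ-mixing.

**3. The limit.** Take $n=n_k$. Put $\mu_0=0$ and $\mu_i=p_i^{-1}\int e_kh_i\,d\lambda$ for $i\ge1$. Orthonormality and Jensen's inequality give
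$$|\mu_k|^2=(AD_kp_k)^{-1},\qquad\sum_iq_i|\mu_i|^2\le D_k.$$
Let $\Xi_i$ be the sum of the signs of $\xi^{(i)}$ used at times $1,\dots,n$. Let $\zeta_t$ be $Y_t$ minus $\mu_{J_t}$ times the sign used at time $t$. Then
$$S_n=\sum_{t=1}^n\zeta_t+\sum_{i\ne k}\Xi_i\mu_i+\Xi_k\mu_k .$$

Given all the signs, the $\zeta_t$ are martingale differences. Also $\mathbb E|\zeta_t|^2\le4D_k$. Given the marks, the $\Xi_i$ are independent and centred, and
$$\mathbb E\,\Xi_i^2\le nq_i\Big(1+4\sum_{1\le l<n}\phi_i(l)\Big).$$
For $i<k$ the bracket is at most $4K_k$. For $i>k$ it is at most $1+Cn\delta_i\le C$. It follows that
$$\mathbb E|S_n-\Xi_k\mu_k|^2\le CnK_kD_k.$$

Put $c_n=\gamma_k^2\nu_k|\mu_k|^2/n$. By (14), $c_n\ge kK_kD_k/(4A)$. Hence $c_n/D_k\to\infty$ and $|S_n-\Xi_k\mu_k|=o_{\mathbb P}(\sqrt{nc_n})$.

Finally, $\Xi_k$ has $\nu_k+O_{\mathbb P}(\sqrt{\nu_k})$ terms, and $\gamma_k\to\infty$. Lemma 3(b) gives $\Xi_k/(\gamma_k\sqrt{\nu_k})\Rightarrow\mathcal N(0,1)$. Therefore $Q_n/c_n\Rightarrow\chi_1^2$. ∎

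### Proof of Lemma 3

We start from a damped version of fractionally integrated Gaussian noise [13]. We erase its memory whenever the past becomes too informative.

**1. The free chain.** Put $d=\delta/\sqrt{\log\nu}$ and $\varrho=1-1/\nu$. Take $\nu$ so large that $d\le1/8$ and $1/\nu\le\delta$. Write
$$(1-\varrho z)^{d}=1-\sum_{k\ge1}\pi_kz^k,\qquad(1-\varrho z)^{-d}=\sum_{s\ge0}\alpha_sz^s.$$
With $P_k=\prod_{1\le i<k}(1-d/i)$ and $P'_s=\prod_{1\le i<s}(1+d/i)$, we have
$$\pi_k=\varrho^kdP_k/k,\qquad\alpha_s=\varrho^sdP'_s/s\quad(s\ge1).$$
In particular, $(\pi_k)$ has $\ell_2$ norm at most $2d$.

The *free chain* has state $w=(w_k)_{k\ge1}\in\ell_2$. At each step it draws an independent standard normal $\epsilon$, outputs $G=w_1+\epsilon$, and moves to
$$w'_k=w_{k+1}+\pi_kG.$$
Started from $w$, its outputs satisfy $G_t-\sum_{1\le s<t}\pi_sG_{t-s}=w_t+\epsilon_t$. The initial state thus only shifts the innovations. Over any horizon, the output laws $\mathsf F_w$ satisfy
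$$d_{TV}(\mathsf F_w,\mathsf F_0)\le|w| .\tag{15}$$

Started from zero, the state after $t$ steps is $w_k=\sum_{s=1}^t\mathsf H_{k,s}\epsilon_{t+1-s}$. Here $\mathsf H_{k,1}=\pi_k$ and $\mathsf H_{k,s+1}=\mathsf H_{k+1,s}+\pi_k\alpha_s$. Induction on $s$ gives
$$\mathsf H_{k,s}=\frac{d\,\varrho^{k+s-1}P_kP'_s}{k+s-1}\le Cd\,\varrho^{k+s-1}\,\frac{(s/k)^d}{k+s}.$$
The Schur test with weights $s^{-1/2}$ gives $\|\mathsf H\|\le Cd$. Summing along the diagonals $k+s=j$ gives
$$\|\mathsf H\|_2^2\le Cd^2\sum_{j\ge2}\varrho^{2j-2}/j\le Cd^2\log\nu=C\delta^2 .$$
By Gaussian concentration, $\mathbb P(|w|>\|\mathsf H\|_2+x\|\mathsf H\|)\le e^{-x^2/2}$. Take $x=\sqrt{8\log\nu}$. For $R_0=C_0\delta$, with $C_0$ absolute, the free chain started from zero satisfies at every step
$$\mathbb P(|w|>R_0)\le\nu^{-4}.\tag{16}$$

**2. Resets.** Modify the chain by replacing the new state $w'$ with zero in either of two cases: if $|w'|>R_0$, or if an independent coin of probability $\nu^{-2}$ succeeds.

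Running from the last success in the past defines a stationary version. Its outputs have mixing coefficients at most $(1-\nu^{-2})^{l-1}$. Their law is invariant under a change of sign, and $\mathbb P(G_t=0)=0$. Put $\xi_t=\operatorname{sign}G_t$.

**3. Proof of (a).** Condition on the time $T$ of the first coin success. The later outputs are independent of the earlier ones, and their law does not depend on the initial state. Let $\mathsf G_w$ be the law of the first $T$ outputs of the modified chain. By (16),
$$d_{TV}(\mathsf G_0,\mathsf F_0)\le T\nu^{-4},$$
and the same bound holds over shorter horizons.

Now start both chains from a state with $|w|\le R_0$. They agree until the first reset. The state $w'$ erased at that moment satisfies
$$|w'|\le R_0+2d\big(R_0+\max_{t\le T}|\epsilon_t|\big).$$
From then on, the modified chain runs from zero and the free chain runs from $w'$. Using (15) at this time and at the start, we obtain
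$$d_{TV}(\mathsf G_w,\mathsf F_0)\le C\big(\delta+d\sqrt{\log2T}\big)+T\nu^{-4}.\tag{17}$$
Since $\mathbb ET=\nu^2$, the right side has mean at most $C\delta$.

Every state of the modified chain has norm at most $R_0$. So the laws of the entire output sequence from any two states are within $C\delta$ of each other. This proves $\phi_\xi(1)\le C\delta$.

**4. Proof of (b).** We have $\mathbb P(T<\nu)\le1/\nu$. By (17), the first $\nu$ stationary outputs are within $C\delta$ of $\mathsf F_0$ in total variation.

The stationary Gaussian sequence $G_t^\circ=\sum_{s\ge0}\alpha_s\epsilon_{t-s}$ is the output of the free chain from a random state with $\mathbb E|w|^2=\|\mathsf H\|_2^2$. By (15), it too is within $C\delta$ of $\mathsf F_0$. It therefore suffices to treat $\operatorname{sign}G^\circ_t$.

The spectral density of $G^\circ$ is $(2\pi)^{-1}|1-\varrho e^{\mathrm i\omega}|^{-2d}$. Its $L_2$ norm is bounded, because $d\le1/8$. Hence $\sigma^2=\operatorname{Var}G_0^\circ$ lies in $[1,C]$, and the correlations $r_t$ satisfy $\sum_tr_t^2\le C$. Write
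$$\operatorname{sign}G_t^\circ=\sqrt{2/\pi}\,G^\circ_t/\sigma+R^\circ_t .$$
The Hermite expansion of $R_t^\circ$ has no terms of degree zero or one. So $|\operatorname{Cov}(R^\circ_0,R^\circ_t)|\le r_t^2$, and $\operatorname{Var}\sum_{t=1}^\nu R^\circ_t\le C\nu$.

The sum of the linear parts is Gaussian; call its variance $\gamma^2\nu$. Integrating the spectral density over $|\omega|\le1/\nu$ gives
$$\gamma\ge C^{-1}\nu^d=C^{-1}\exp\big(\delta\sqrt{\log\nu}\big).$$
This tends to infinity with $\nu$. For large $\nu$, the remainder therefore changes the Kolmogorov distance by at most $\delta$. ∎
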